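# Proving Convergence of DR-GD via a Single Monotonicity Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

DR-GD, introduced by Xiong et al. (2025), is Douglas-Rachford (DR) splitting for convex quadratic programs (QPs) with one gradient step in place of each linear solve. Its convergence theorem is stated without hypotheses, but the published proof uses three: the Wolfe conditions, a bound on the step size, and a fixed point common to all iteration maps. We give a short proof under the same hypotheses. It uses no averaged operators, no summation of errors and no outside convergence theorem, and it shows that a solution is reached in finitely many iterations. We also show that the theorem is false without the fixed-point hypothesis. Because that hypothesis is very restrictive, we prove a second result that avoids it: with a constant step and a normalized objective, DR-GD converges on every solvable convex QP.

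## 1 Introduction

Convex QPs are often solved by splitting methods. The solvers OSQP (Stellato et al., 2020) and SCS (O'Donoghue, 2021) both descend from DR splitting (Douglas & Rachford, 1956; Lions & Mercier, 1979), and both solve a linear system at every iteration.

To obtain an iteration that can be unrolled into a neural network, Xiong et al. (2025) traded this solve for one gradient step on a least-squares problem. Their main theorem, Proposition 1, asserts that the resulting algorithm still converges. Their proof writes the iteration as a sequence of averaged operators, argues that the errors in the linear solves are summable, and invokes two results of Combettes (2004). Summability is the delicate point. It is deduced from the remark that consecutive iteration maps are approximately equal, with no estimate of their difference. We therefore ask:

<p align="center"><i>Can DR-GD be shown to converge without summing its errors?</i></p>

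We show that it can, using the monotonicity of the normal cone and the coordinatewise form of the projection. Our contributions are the following.

- **Short Proof:** We prove the theorem under the hypotheses of its original proof, and strengthen the conclusion to finite termination (Proposition 1).
- **Checkable Guarantee:** Starting from the same inequality, we prove convergence for constant steps with no fixed-point hypothesis (Proposition 2).
- **Counterexamples:** We show that the theorem is false if read as printed, even when the steps obey both rules imposed in its original proof (Proposition 3).

The proof of the main theorem is Appendix A. It does not depend on the other two results.

## 2 Related Works

**Inexact DR Splitting.** DR splitting tolerates summable errors (Eckstein & Bertsekas, 1992; Combettes, 2004). Some variants instead run the inner solver until a relative error test is passed (Eckstein & Yao, 2018; Alves et al., 2019). DR-GD enforces neither condition.

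**Fixed Numbers of Inner Steps.** Bredies & Sun (2015; 2016) dispense with error control by absorbing a self-adjoint preconditioner into the splitting. Liu et al. (2018) analyze a primal-dual method with a fixed number of inner iterations. DR-GD differs in that its approximate inverse, a multiple of $(I+M)^\top$, is not symmetric. This matrix also appears in the projection methods of He (1994) and Solodov & Tseng (1996). Our Lyapunov function for Proposition 2 was guided by the change of metric in the primal-dual methods of Condat (2013) and Vũ (2013).

**Convergence of DR-GD.** The only earlier proof we know is that of Xiong et al. (2025). We keep three of its ideas: measuring distance to the common fixed point, bounding Wolfe steps from below, and tracking the least-squares residual recursively. The monotonicity inequality itself is standard in DR analysis (Lions & Mercier, 1979). What is new is that we retain an extra negative term in it and combine that term with a finiteness observation. Together these replace the summability argument.

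## 3 Preliminaries

### 3.1 Quadratic Programs

Let $P=P^\top\succeq0$ be an $n\times n$ matrix and $A$ an $m\times n$ matrix. We take $m\ge1$; the case $m=0$ is treated at the end of Appendix A. The problem is

$$
\min_x\ \tfrac12x^\top Px+c^\top x\quad\text{s.t.}\quad Ax\le b. \tag{1}
$$

A pair $u=(x,y)$ consists of a minimizer and an optimal multiplier exactly when

$$
0\in Mu+q+N_{\mathcal C}(u),\qquad
M=\begin{bmatrix}P&A^\top\\-A&0\end{bmatrix},\quad
q=\begin{bmatrix}c\\ b\end{bmatrix},\quad
\mathcal C=\mathbb R^n\times\mathbb R^m_+ . \tag{2}
$$

Here $N_{\mathcal C}$ is the normal cone. By its definition, it has a closed graph and is monotone: $\langle u-u',v-v'\rangle\ge0$ whenever $v\in N_{\mathcal C}(u)$ and $v'\in N_{\mathcal C}(u')$. The projection onto $\mathcal C$ satisfies $z-\Pi_{\mathcal C}(z)\in N_{\mathcal C}(\Pi_{\mathcal C}(z))$.

Put $B=I+M$ and let $L=\|B\|$ be its spectral norm. Since $P\succeq0$,

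$$
\langle z,Bz\rangle\ge\|z\|^2\ \text{ for all }z,\qquad\text{and hence}\qquad I\preceq BB^\top\preceq L^2I. \tag{3}
$$

### 3.2 DR-GD Algorithm

Exact DR splitting minimizes $f_k(z)=\frac12\|Bz+q-w^k\|^2$ at iteration $k$. DR-GD takes one gradient step on $f_k$ instead.

> **Algorithm 1: DR-GD** (Xiong et al., 2025, Algorithm 2)
>
> Set $\tilde u^0=w^0=0$. For $k=0,1,\dots$:
>
> 1. $r^k=B\tilde u^k+q-w^k$ and $t^k=B^\top r^k$.
> 2. Choose $\eta^k>0$ by line search, and set $\tilde u^{k+1}=\tilde u^k-\eta^kt^k$.
> 3. $u^{k+1}=(x^{k+1},y^{k+1})=\Pi_{\mathcal C}(2\tilde u^{k+1}-w^k)$.
> 4. $w^{k+1}=w^k+u^{k+1}-\tilde u^{k+1}$.

Thus $\tilde u^{k+1}=\Phi_k(w^k)$ and $w^{k+1}=T_k(w^k)$, where

$$
\Phi_k(w)=\tilde u^k-\eta^kB^\top(B\tilde u^k+q-w),\qquad
T_k(w)=w+\Pi_{\mathcal C}(2\Phi_k(w)-w)-\Phi_k(w).
$$

## 4 Convergence of DR-GD

### 4.1 Line-Search Steps

Appendix A of Xiong et al. (2025) assumes the following.

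- **(H1)** The steps satisfy the Wolfe conditions for $f_k$ with fixed constants $0<c_1<c_2<1$. Since $f_k$ is quadratic, these read
$$(1-c_2)\|t^k\|^2\le\eta^k\|Bt^k\|^2\le2(1-c_1)\|t^k\|^2 .$$
- **(H2)** $\eta^k<1/L^2$ for all $k$.
- **(H3)** Some $\bar w$ satisfies $T_k(\bar w)=\bar w$ for all $k$.

(H1) enters in the proof of their Proposition 1. (H2) and (H3) enter through their Lemma 4, on which that proof relies. They write the bound in (H2) as $\lambda_{\min}(B)/\lambda_{\max}^2(B)$. Their argument uses $\lambda_{\max}(B)$ as the norm $L$, and $\lambda_{\min}(B)$ as the modulus $\min_{\|z\|=1}\langle z,Bz\rangle$, which equals $1$.

**Proposition 1.** *Under (H1)–(H3), the sequence $\{u^k\}$ converges to a solution $u^*$ of (2). Hence $\{x^k\}$ and $\{y^k\}$ converge to a minimizer and an optimal multiplier of (1). In fact, $u^k=u^*$ for all large $k$.*

The proof is in Appendix A.

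### 4.2 Constant Steps

Proposition 1 shows how strong (H3) is: given the two step rules, it can hold only on runs that terminate finitely. The next result replaces it with conditions that can be checked in advance.

**Proposition 2.** *Suppose that (2) has a solution, that $P\preceq I$, and that $\eta^k=\eta\in(0,1/L^2)$ for all $k$. Then $\{u^k\}$ converges to a solution of (2).*

The proof is in Appendix B. Dividing the objective by $\max\{1,\|P\|\}$ leaves the minimizers unchanged, so every solvable convex QP can be put in this form.

An Armijo backtracking search with $c_1\le\frac12$ and a fixed trial step $\eta<1/L^2$ always returns that step. By (3), the step also meets the Wolfe curvature condition whenever $c_2\ge1-\eta$.

## 5 Counterexamples

**Proposition 3.** *Algorithm 1 can fail to converge to a solution of a solvable QP while (H1) and (H2) hold. This happens (a) with $P=0$ and varying steps, and (b) with $P\succ0$ and arbitrarily small constant steps.*

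So (H3) cannot be deleted from Proposition 1. Likewise, neither the constant step nor the bound on $P$ can be deleted from Proposition 2.

### 5.1 Varying Steps

*Proof of (a).* Take $n=m=1$, $P=A=0$, $c=0$ and $b=40$. The solutions of (2) are the pairs $(x,0)$. Here $B=I$, so every step in $[0.1,1)$ satisfies (H1) and (H2) with $c_2=0.9$ and any $c_1<\frac12$. The first coordinates of all iterates stay at zero. Table 1 lists the second coordinates.

**Table 1:** A run that enters a cycle.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $\tilde u^k_2$ | 0 | −36 | −31 | 26 | 21 | −18 | −16 | −12 | 26 |
| $w^k_2$ | 0 | 36 | 67 | 41 | 21 | 39 | 55 | 67 | 41 |
| $y^k$ | | 0 | 0 | 0 | 1 | 0 | 0 | 0 | 0 |
| $t^k_2$ | 40 | −32 | −58 | 25 | 40 | −17 | −31 | −39 | 25 |
| $\eta^k$ | 9/10 | 5/32 | 57/58 | 1/5 | 39/40 | 2/17 | 4/31 | 38/39 | 1/5 |

The states at $k=3$ and $k=8$ agree. Repeating $\eta^3,\dots,\eta^7$ makes $y^k$ take both values $0$ and $1$ infinitely often. ∎

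### 5.2 Constant Steps

*Proof of (b).* Minimize $\frac52x^2$ subject to $x\le1$. The only solution of (2) is $(0,0)$, and $L^2\le39$. Take $\eta=1/N$ for any integer $N>2618$. Then (H1) and (H2) hold with $c_1<\frac12$ and $c_2=1-\eta$.

Write $\tilde u^k=(\tilde x^k,\tilde y^k)$, $\rho^k=1+\tilde y^k-w^k_2$ and $\zeta^k=(\tilde x^k,\tilde y^k,\rho^k)$. The algorithm keeps $w^k_1=\tilde x^k$ and starts at $\zeta^0=(0,0,1)$. It obtains $\zeta^{k+1}$ from $(I+\eta S)\zeta^k$ by capping the third coordinate at $1$, where

$$
S=\begin{bmatrix}-31&-6&1\\-4&-1&-1\\-8&N-2&-2\end{bmatrix},\qquad
\chi(\lambda):=\det(\lambda I-S)=\lambda^3+34\lambda^2+(77+N)\lambda+35N .
$$

Since $\chi(-35)=-3920$ and $\chi(-34)=N-2618>0$, there is a root $\lambda_0\in(-35,-34)$. It is irrational, being a noninteger root of a monic integer polynomial. The other two roots have positive sum and positive product, and hence positive real parts. Therefore $I+\eta S$ is invertible, and its two eigenvalues other than $1+\eta\lambda_0$ have modulus greater than $1$.

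Suppose that $x^k\to0$. From $x^{k+1}=2\tilde x^{k+1}-\tilde x^k$ we get $\tilde x^k\to0$. The first row of $S$ then gives $6\tilde y^k-\rho^k\to0$, and the second gives $\tilde y^{k+1}=(1-7\eta)\tilde y^k+o(1)$. Hence $\zeta^k\to0$.

The cap is then eventually inactive, so $\zeta^k$ eventually lies in the eigenspace of $S$ for $\lambda_0$. As $\zeta^k$ is rational and $\lambda_0$ is not, $\zeta^k=0$ for large $k$. But a step that ends at $0$ is not capped, so by invertibility it also starts at $0$. This contradicts $\zeta^0\neq0$. ∎

## 6 Conclusions

Under the hypotheses of its original proof, the convergence theorem for DR-GD follows from one monotonicity inequality and a finiteness observation. Without the fixed-point hypothesis the theorem is false, but a constant step and a normalized objective restore convergence. Exact line search produces steps of at least $1/L^2$, so it lies outside both the original analysis and ours. We leave that case open.

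## References

M. M. Alves, J. Eckstein, M. Geremia, and J. Melo. Relative-error inertial-relaxed inexact versions of Douglas-Rachford and ADMM splitting algorithms. arXiv:1904.10502, 2019.

K. Bredies and H. Sun. Preconditioned Douglas-Rachford splitting methods for convex-concave saddle-point problems. *SIAM Journal on Numerical Analysis*, 53, 2015.

K. Bredies and H. Sun. Accelerated Douglas-Rachford methods for the solution of convex-concave saddle-point problems. arXiv:1604.06282, 2016.

P. L. Combettes. Solving monotone inclusions via compositions of nonexpansive averaged operators. *Optimization*, 53, 2004.

L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *Journal of Optimization Theory and Applications*, 158, 2013.

J. Douglas and H. H. Rachford. On the numerical solution of heat conduction problems in two and three space variables. *Transactions of the American Mathematical Society*, 82, 1956.

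J. Eckstein and D. P. Bertsekas. On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 55, 1992.

J. Eckstein and W. Yao. Relative-error approximate versions of Douglas-Rachford splitting and special cases of the ADMM. *Mathematical Programming*, 170, 2018.

B. He. A new method for a class of linear variational inequalities. *Mathematical Programming*, 66, 1994.

P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16, 1979.

Y. Liu, Y. Xu, and W. Yin. Acceleration of primal-dual methods by preconditioning and simple subproblem procedures. arXiv:1811.08937, 2018.

B. O'Donoghue. Operator splitting for a homogeneous embedding of the linear complementarity problem. *SIAM Journal on Optimization*, 31, 2021.

M. V. Solodov and P. Tseng. Modified projection-type methods for monotone variational inequalities. *SIAM Journal on Control and Optimization*, 34, 1996.

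B. Stellato, G. Banjac, P. Goulart, A. Bemporad, and S. Boyd. OSQP: An operator splitting solver for quadratic programs. *Mathematical Programming Computation*, 12, 2020.

B. C. Vũ. A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Advances in Computational Mathematics*, 38, 2013.

J. Xiong, X. Gao, L. Yang, J. Xue, X. Luo, and A. Wang. Solving quadratic programs via deep unrolled Douglas-Rachford splitting. *Transactions on Machine Learning Research*, 2025. arXiv:2508.11869.

## Appendix A: Proof of Proposition 1

The argument has two stages:

- Monotonicity shows that $r^k\to0$.
- The form of $\mathcal C$ improves this to $r^k=0$ for all large $k$.

Put $d^k=w^{k+1}-w^k$ and $G_k=I-\eta^kBB^\top$. By (3) and (H2), $0\prec G_k\preceq(1-\eta^k)I$. Algorithm 1 gives

$$
u^{k+1}=\tilde u^{k+1}+d^k,\qquad
\tilde u^{k+1}-w^{k+1}\in N_{\mathcal C}(u^{k+1}),\qquad
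r^{k+1}=G_kr^k-d^k. \tag{4}
$$

**Lemma 4.** *Let $s,\bar w$ be any vectors with $s-\bar w\in N_{\mathcal C}(s)$, and put $a=\tilde u^{k+1}-s$. Then*

$$
\langle d^k,\,w^{k+1}-\bar w\rangle\le\langle a,\,a-(w^k-\bar w)\rangle .
$$

*Proof.* By (4) and monotonicity, $\langle a+d^k,\ a-(w^{k+1}-\bar w)\rangle\ge0$. Expand, using $w^{k+1}-d^k=w^k$. ∎

**Proposition 1 (restated).** *Under (H1)–(H3), there is a solution $u^*$ of (2) such that $u^k=u^*$ for all large $k$.*

*Proof.* Let $\mathcal I=\{k:r^k\ne0\}$. These are exactly the indices with $\tilde u^{k+1}\neq\tilde u^k$. For $k\in\mathcal I$, (H1) gives $\eta^k\ge\varepsilon:=(1-c_2)/L^2$.

Take $\bar w$ from (H3), and put $e^k=w^k-\bar w$ and $s^k=\Phi_k(\bar w)$. The equation $T_k(\bar w)=\bar w$ says that $s^k=\Pi_{\mathcal C}(2s^k-\bar w)$. Hence $s^k-\bar w\in N_{\mathcal C}(s^k)$. The projection either keeps a coordinate or sets it to zero, so $s^k_i\in\{0,\bar w_i\}$ for each $i$. In particular, *the sequence $\{s^k\}$ takes only finitely many values.*

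*Stage 1.* Apply Lemma 4 with $s=s^k$, so that $a=\eta^kB^\top e^k$. By (3),

$$
\|e^{k+1}\|^2-\|e^k\|^2+\|d^k\|^2
=2\langle d^k,e^{k+1}\rangle
\le2\|\eta^kB^\top e^k\|^2-2\eta^k\|e^k\|^2
=-2\eta^k\langle e^k,G_ke^k\rangle .
$$

Since $0\prec G_k\preceq I$, the right side is at most $-2\eta^k\|G_ke^k\|^2$. Telescoping shows that $d^k\to0$ and $\eta^k\|G_ke^k\|^2\to0$. By (4), $\|r^{k+1}\|\le(1-\varepsilon)\|r^k\|+\|d^k\|$ for every $k$. Hence $r^k\to0$.

*Stage 2.* Suppose that $\mathcal I$ is infinite. Along $\mathcal I$ we have $\eta^k\ge\varepsilon$, so the definition of $s^k$ and Stage 1 give

$$
Bs^k+q-\bar w=G_k(B\tilde u^k+q-\bar w)=G_kr^k+G_ke^k\longrightarrow0 .
$$

The left side takes finitely many values, so it is zero for all large $k\in\mathcal I$. As $G_k$ is invertible, $\tilde u^k=B^{-1}(\bar w-q)$ for all such $k$. But consecutive elements $k<k'$ of $\mathcal I$ satisfy $\tilde u^{k'}=\tilde u^{k+1}\ne\tilde u^k$, a contradiction.

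Thus $r^k=0$ for all large $k$. From then on, $\tilde u^k$ equals a fixed vector $u^*$, and $w^k=Bu^*+q$. Now (4) gives $u^{k+1}=u^*$ and $-(Mu^*+q)\in N_{\mathcal C}(u^*)$, which is (2). ∎

**Remark (no constraints).** If $m=0$, then $B$ is symmetric, and the original step bound $\lambda_{\min}(B)/L^2$ may exceed $1/L^2$. Convergence under that bound is immediate. Here $T_k=\Phi_k$ and $w^k=\tilde u^k$, so (H3) gives $e^{k+1}=\eta^kBe^k$ with $0\prec\eta^kB\prec I$. In an eigenbasis of $B$, each coordinate of $e^k$ is monotone and bounded. Thus $\tilde u^k$ and $u^k$ converge to a common limit, and $\eta^kt^k\to0$. By (H1), $t^k=B(M\tilde u^k+q)\to0$, so the limit solves (2).

## Appendix B: Proof of Proposition 2

We apply Lemma 4 at a solution and complete the resulting inequality to a Lyapunov function.

*Proof.* Put $K=I+P+A^\top A$, $E=(\eta K)^{-1}$ and $\kappa=1/\eta-1>0$. The diagonal blocks of $B^\top B\preceq I/\eta$ are $(I+P)^2+A^\top A\succeq K$ and $I+AA^\top$. The first block gives $E\succeq I$. The second gives

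$$
AK^{-1}A^\top\preceq A(I+A^\top A)^{-1}A^\top=I-(I+AA^\top)^{-1}\preceq(1-\eta)I .
$$

Therefore

$$
E\succeq I,\qquad AEA^\top\preceq\kappa I. \tag{5}
$$

*Coordinates.* Fix a solution $u^*$ and put $w^*=Bu^*+q$, so that $u^*-w^*\in N_{\mathcal C}(u^*)$. Normal vectors to $\mathcal C$ have zero first block. By (4) and the initialization, we may therefore write

$$
\tilde u^k-u^*=(\alpha,\beta),\qquad w^k-w^*=(\alpha,\omega).
$$

We suppress the index $k$, and write $z_+$ for the next value of a quantity $z$ and $\Delta z=z_+-z$. Set

$$
h=A^\top\beta,\qquad p=P\alpha+h,\qquad \xi=\alpha+h .
$$

Then $r^k=(p,\ \beta-\omega-A\alpha)$ and $(\Delta\alpha,\Delta\beta)=-\eta B^\top r^k$. The identity $[\,I\ \ A^\top]B^\top=[\,K\ \ 0\,]$ and the second block of this update give, respectively,

$$
E\Delta\xi=-p,\qquad \omega-\beta_+=\kappa\Delta\beta+A(p-\alpha). \tag{6}
$$

*Descent.* Define

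$$
V=\|\omega\|^2+\kappa\|\beta\|^2+\|\alpha\|^2+\langle\xi,(E-I)\xi\rangle\ \ge\ \|w^k-w^*\|^2 .
$$

Apply Lemma 4 with $(s,\bar w)=(u^*,w^*)$. The first blocks cancel, leaving $\langle\Delta\omega,\omega_+\rangle\le\langle\beta_+,\beta_+-\omega\rangle$. By (6), this becomes

$$
\Delta\big(\|\omega\|^2+\kappa\|\beta\|^2\big)\le-\|\Delta\omega\|^2-\kappa\|\Delta\beta\|^2-2\langle h+\Delta h,\ p-\alpha\rangle. \tag{7}
$$

Next, $\Delta\alpha=\Delta\xi-\Delta h$ and $(E-I)\Delta\xi=-(p+\Delta\xi)$, so

$$
\Delta\big(\|\alpha\|^2+\langle\xi,(E-I)\xi\rangle\big)=2\langle\alpha,\Delta\xi-\Delta h\rangle+\|\Delta\alpha\|^2-\langle2\xi+\Delta\xi,\ p+\Delta\xi\rangle. \tag{8}
$$

By (5) and (6),

$$
\|\Delta\alpha\|^2\le\langle\Delta\alpha,E\Delta\alpha\rangle\le-\langle\Delta\xi,p\rangle+2\langle\Delta h,p\rangle+\kappa\|\Delta\beta\|^2. \tag{9}
$$

Add (7) and (8), and insert (9). The terms containing $\Delta h$ or $\Delta\beta$ cancel, and we obtain

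$$
\Delta V\le-\|\Delta\omega\|^2-4\langle h,p\rangle-2\langle\alpha,P\alpha\rangle-2\langle\Delta\xi,p\rangle-2\langle h,\Delta\xi\rangle-\|\Delta\xi\|^2 .
$$

Since $0\preceq P\preceq I$, we have $\langle\alpha,P\alpha\rangle\ge\|P\alpha\|^2=\|p-h\|^2$. Also, $-\langle\Delta\xi,p\rangle=\langle p,E^{-1}p\rangle\le\|p\|^2$. Hence

$$
\Delta V\le-\|\Delta\omega\|^2-\|h\|^2-\|h+\Delta\xi\|^2. \tag{10}
$$

*Convergence.* We finish with the standard Fejér argument. By (10), $\{w^k\}$ is bounded, and $\Delta\omega$, $h$ and $\Delta\xi$ tend to zero. Hence $d^k=(\Delta\xi-\Delta h,\ \Delta\omega)\to0$. By (4), $\|r^{k+1}\|\le(1-\eta)\|r^k\|+\|d^k\|$, so $r^k\to0$.

Along some subsequence, therefore, $(\tilde u^k,u^k,w^k)\to(\hat u,\hat u,B\hat u+q)$ for some $\hat u$. Passing to the limit in the inclusion in (4) shows that $\hat u$ solves (2). Now take $u^*=\hat u$ in the definition of $V$. Then $V$ is nonincreasing and tends to zero along the subsequence, so $V\to0$. Thus $w^k\to B\hat u+q$, and since $r^k$ and $d^k$ tend to zero, $u^k\to\hat u$. ∎
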